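Claude

*Autonomous unpublished manuscript*

Article

# Penalty schedules for distributed resource management over switching graphs: an exact convergence criterion and sharp rate limits

**Abstract:** This paper determines how fast a smoothed exact penalty may be sharpened in the distributed resource management problem (RMP) when the undirected communication graph can be disconnected at every instant. Costs are smooth and strongly convex, and the smoothing width $\epsilon(t)$ decreases to zero. The algorithms move resource toward lower marginal cost, and include the linear Laplacian law and the fixed-time (FXT) law of Zhou, Laghrouche and Ait-Amirat. They solve all problems with finite total drift if and only if a moving-cut capacity is infinite for every pair of agents. For arbitrary measurable switching, this criterion is independent of the gains. Under a dwell time, the exponential schedule of the FXT algorithm works exactly when every two agents share a connected component at arbitrarily late times, so joint connectivity is not enough. Sharp limits follow for uniformly jointly connected graphs with a dwell time in which some pair never shares a component. There, schedules with $t\epsilon(t)$ increasing to infinity give error $O(\epsilon(t))$ on all static problems, no schedule gives $O(1/t)$ on all of them, and the best worst-case tracking error under a small drift $\bar\nu$ has order $\sqrt{\bar\nu}$.

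**Keywords:** Distributed time-varying optimization; Optimal resource management; Penalty schedule; Jointly connected graphs; Lower bounds

## 1. Introduction

Agents in a microgrid can minimize their total cost by passing power from neighbors with high marginal cost to neighbors with low marginal cost [1,2]. Such exchanges preserve the supply-demand balance at all times. Local capacity limits are commonly handled by a penalty. A nonsmooth exact penalty was used on fixed networks in [3], while a fixed smoothing yields an approximate optimum [4–6].

Zhou, Laghrouche and Ait-Amirat [7] remove this approximation error by letting the smoothing width decay as $\epsilon(t)=\epsilon_0e^{-\alpha t}$ inside an FXT algorithm. Their graph switches but is always connected, and their Remark 11 proposes an extension to jointly connected graphs. Earlier results make this plausible. Exchange algorithms converge on such graphs for fixed smooth costs [8,9], and [10] treats nonlinear couplings, including FXT ones, with a fixed smooth penalty. Doan and Olshevsky [9] prove a geometric rate and leave comparable guarantees under local constraints as an open question.

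However, the decaying penalty and the disconnected graph interfere. If two agents are never in the same component, power sent between them must be held for a while by a third agent. If that agent is at its capacity limit, it can hold only an amount of order $\epsilon(t)$. Sharpening the penalty therefore closes the route along which the remaining error must be corrected. To the best of our knowledge, no earlier work determines which combinations of graph and schedule converge.

The contributions, under Assumptions 1–4 below, are as follows:

1) A necessary and sufficient condition is obtained for convergence on all problems with finite total drift (Theorem 2). In contrast to [7–10], it treats arbitrary measurable undirected switching together with arbitrary nonincreasing vanishing schedules.

2) Under a dwell time, the condition becomes a series test (Corollary 1). The extension proposed in [7] fails with the exponential schedule, already for three agents with static quadratic costs and for every gain.

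3) Matching upper and lower bounds are proved for uniformly jointly connected graphs with a dwell time and a pair of agents that never share a component. The threshold rate for static problems is $1/t$ (Theorem 3), and the optimal tracking error has order $\sqrt{\bar\nu}$ (Theorem 4).

Several ideas come from elsewhere. Time-dependent cuts that pay for node storage originate in the max-flow min-cut theorem of Anderson, Nash and Philpott [11]. Related sequences of sets appear in the infinite-flow conditions for linear consensus [12,13]. Hendrickx and Tsitsiklis [14] bound the total interaction in cut-balanced consensus. Lemma 4 is a bound of that kind which stays uniform as the penalty curvature diverges, and it uses functionals modeled on Kruzhkov's entropies [15]. The question itself parallels Hajek's work on cooling schedules [16].

Section 2 collects preliminaries and Section 3 states the problem. Section 4 proves the main results, Section 5 gives two examples, and Section 6 concludes.

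## 2. Preliminaries

Throughout, $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, and $\|\cdot\|$ is the $\ell^1$ norm. We write $x_S=\sum_{k\in S}x_k$ and $x^\pm=\max\{\pm x,0\}$.

### 2.1. Graph Theory

A switching graph is given by measurable weights $a_{kl}(t)=a_{lk}(t)\in[0,1]$. For $S\subset\mathcal V$, let
$$a(S,t)=\sum_{k\in S,\,l\notin S}a_{kl}(t).$$

The graph is *jointly connected* if $\int_0^\infty a(S,t)\,dt=\infty$ for every nonempty proper $S$. It is *uniformly jointly connected* (UJC) if there are $T,\rho>0$ with $\int_t^{t+T}a(S,\tau)\,d\tau\ge\rho$ for all such $S$ and all $t$.

The graph has *dwell time* $\eta>0$ if its weights lie in $\{0,1\}$, are right-continuous, and change only at instants at least $\eta$ apart. Two agents *meet* at time $t$ if they are in the same connected component at that time.

### 2.2. Definitions and Lemmas

A *schedule* is a nonincreasing, locally Lipschitz function $\epsilon:[0,\infty)\to(0,\epsilon_0]$. It is *vanishing* if $\epsilon(t)\to0$.

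**Definition 1** (Moving-cut capacity). Let $i\ne j$. A *moving $(i,j)$-cut* on $[t_0,t_1]$ is a set-valued function $S(t)$, with $i\in S(t)$ and $j\notin S(t)$, that is constant between finitely many jump times $\tau_1,\dots,\tau_m\in(t_0,t_1)$. Its cost is
$$\int_{t_0}^{t_1}a(S(t),t)\,dt+\sum_{n=1}^m\epsilon(\tau_n).$$
The infimum of these costs is $K_{ij}(t_0,t_1)$, and $K_{ij}=\lim_{t\to\infty}K_{ij}(0,t)$. An interval is a *round* if $K_{ij}(t_0,t_1)\ge1$ for all $i\ne j$.

Restricting and concatenating cuts gives, for $t_0<t_1<t_2$,
$$0\le K_{ij}(t_0,t_2)-K_{ij}(t_0,t_1)-K_{ij}(t_1,t_2)\le\epsilon(t_1).\tag{1}$$
In particular, the limit $K_{ij}\in[0,\infty]$ exists. On a window of length $T$, a cut either jumps or stays fixed. Hence a UJC graph satisfies
$$K_{ij}(t_0,t_1)\ge\lfloor (t_1-t_0)/T\rfloor\min\{\rho,\epsilon(t_1)\}.\tag{2}$$

**Lemma 1** ([17], Chapter 3). *Let $x$ be absolutely continuous on a compact interval $I$.*

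*(a) $\dot x=0$ almost everywhere (a.e.) on $\{x=0\}$, and $\frac{d}{dt}x^+=\mathbf 1_{\{x>0\}}\dot x$ a.e.*

*(b) For continuous $f\ge0$, $\int_{\mathbb R}\sum_{t:\,x(t)=s}f(t)\,ds=\int_If|\dot x|\,dt$.*

## 3. Problem Formulation

### 3.1. The RMP and Its Penalty

The time-varying RMP is
$$\min\sum_{k}C_k(P_k,t)\quad\text{s.t.}\quad\sum_kP_k=d,\qquad P_k^{\min}(t)\le P_k\le P_k^{\max}(t).\tag{3}$$
Write $c_k=\partial C_k/\partial P_k$, and fix a penalty weight $\zeta>0$.

**Assumption 1.** The difference quotients of each $c_k(\cdot,t)$ lie in $[\omega,L]$, where $\omega>0$.

**Assumption 2.** There is a locally integrable *drift* $\nu\ge0$ such that, between any times $t<t'$, each of $c_k(p,\cdot)/\omega$, $P_k^{\min}$ and $P_k^{\max}$ changes by at most $\int_t^{t'}\nu$.

**Assumption 3.** Problem (3) is feasible at each $t$. Its solution $P^*(t)$ has a Karush–Kuhn–Tucker price $\lambda^*(t)$ with $|\lambda^*-c_k(P_k^*,t)|\le\zeta$ for all $k$.

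Assumption 3 is the usual exactness condition that $\zeta$ dominates the multipliers of the local limits. An *instance* is a problem satisfying Assumptions 1–3. It is *static* if $\nu=0$, and has *finite total drift* if $\int_0^\infty\nu<\infty$.

With the penalty of [4,7], the penalized marginal cost is
$$g_k(p,t)=c_k(p,t)+\zeta\,\chi\!\left(\frac{p-P_k^{\max}(t)}{\epsilon(t)}\right)-\zeta\,\chi\!\left(\frac{P_k^{\min}(t)-p}{\epsilon(t)}\right),$$
where $\chi(x)=\min\{x^+,1\}$. We call $\xi_k=g_k(P_k,t)$ the *price* of agent $k$, and write $q_k(\cdot,t)$ for the inverse of $g_k(\cdot,t)$. The penalized optimum is $\check P(t)=q(\check\lambda(t),t)$, where $\check\lambda(t)$ is determined by $\sum_k\check P_k=d$.

### 3.2. Exchange Laws

The agents evolve according to
$$\dot P_k=-\sum_la_{kl}(t)u_{kl}(t),\qquad u_{kl}=-u_{lk},\qquad\sum_kP_k(0)=d.\tag{4}$$
Fix $\mu>0$ and a nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$.

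**Assumption 4.** The flows are measurable, $|u_{kl}|\le\Phi(|\xi_k-\xi_l|)$, and $u_{kl}\ge\mu(\xi_k-\xi_l)$ whenever $\xi_k>\xi_l$.

A *solution* is any locally absolutely continuous $P$ satisfying (4) a.e. with such flows. Both the upper and the lower bounds below hold for every solution.

In the variables $P$, the FXT algorithm (12) of [7] is
$$u_{kl}\in\gamma_1\operatorname{sign}(\xi_k-\xi_l)+\operatorname{sig}^\beta(\xi_k-\xi_l),\qquad\gamma_1>0,\ \beta>1,$$
where $\operatorname{sig}^\beta(x)=|x|^{\beta-1}x$ and $\operatorname{sign}(0)=[-1,1]$. Its Filippov solutions satisfy Assumption 4 with $\mu=\min\{\gamma_1,1\}$ and $\Phi(x)=\gamma_1+x^\beta$. They exist for all time, since Lemma 3 excludes finite escape. The linear law and the two-power FXT laws also satisfy Assumption 4.

By antisymmetry, $\sum_kP_k(t)=d$ for all $t$, and
$$-\dot P_S=\sum_{k\in S,\,l\notin S}a_{kl}u_{kl}.\tag{5}$$

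## 4. Main results

### 4.1. Basic Estimates

Define
$$V(t)=\|P(t)-\check P(t)\|,\qquad v=\nu+|\dot\epsilon|,\qquad w(t,t')=\int_t^{t'}v,\qquad Z=\zeta+L\epsilon_0.$$

**Lemma 2.** *For every instance and all $t\le t'$:*

*(a) the difference quotients of $q_k(\cdot,t)$ lie in $[\epsilon(t)/Z,\,1/\omega]$;*

*(b) $|q_k(s,t')-q_k(s,t)|\le w(t,t')$ for every $s$;*

*(c) $\|\check P(t')-\check P(t)\|\le2Nw(t,t')$ and $\|\check P(t)-P^*(t)\|\le2N\epsilon(t)$.*

**Proof.** The slopes of $g_k(\cdot,t)$ lie between $\omega$ and $L+\zeta/\epsilon\le Z/\epsilon$, which gives (a).

Let $w=w(t,t')$. Each penalty term in $g_k$ is a nondecreasing ramp whose two corners move by at most $w$. Also $c_k(p+w,t')\ge c_k(p,t')+\omega w\ge c_k(p,t)$. Thus $g_k(p+w,t')\ge g_k(p,t)$. The same holds with $t$ and $t'$ exchanged, which proves (b).

The entries of $\check P(t)-q(s,t)$ have a common sign. For any $x$ with $\sum_kx_k=d$, the norm of this vector is therefore $|\sum_k(x_k-q_k(s,t))|$. Hence
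$$\|x-\check P(t)\|\le2\|x-q(s,t)\|.$$
Taking $x=\check P(t')$ and $s=\check\lambda(t')$ gives the first bound in (c). For the second, take $x=P^*$ and $s=\lambda^*$. It suffices to show $|q_k(\lambda^*,t)-P_k^*|\le\epsilon$. If $\lambda^*>c_k(P_k^*,t)$, then $P_k^*=P_k^{\max}$, and Assumption 3 gives $g_k(P_k^*,t)\le\lambda^*\le g_k(P_k^*+\epsilon,t)$. The opposite case is symmetric, and the case of equality is immediate. □

**Lemma 3.** *Let $E_s(t)=\sum_k(P_k(t)-q_k(s,t))^+$. For $t\le t'$ and $w=w(t,t')$,*
$$E_s(t')\le E_s(t)+Nw,\qquad\|P(t')-\check P(t)\|\le V(t)+4Nw,\qquad V(t')\le V(t)+6Nw.$$

**Proof.** Let $S=\{k:\xi_k>s\}$ at the current time. Lemmas 1(a) and 2(b) give $\dot E_s\le\dot P_S+Nv$ a.e., and $\dot P_S\le0$ by (5). This proves the first bound.

Now take $s=\check\lambda(t)$, so that $V(t)=2E_s(t)$. The entries of $P(t')-\check P(t)$ sum to zero, so
$$\|P(t')-\check P(t)\|=2\sum_k(P_k(t')-q_k(s,t))^+\le2E_s(t')+2Nw\le V(t)+4Nw.$$
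The last bound follows from Lemma 2(c). □

The next estimate needs no connectivity. Its constant depends neither on $\omega$ nor on how small $\epsilon$ becomes.

**Lemma 4** (Bounded total activity). *The prices are locally absolutely continuous. Set*
$$J=\|\dot P\|+\epsilon\|\dot\xi\|+\sum_{k<l}a_{kl}|\xi_k-\xi_l|+v,\qquad\Gamma=2^N(2+2Z+1/\mu).$$
*Then $\int_{t_0}^{t_1}J\,dt\le\Gamma\,\big(V(t_0)+7Nw(t_0,t_1)\big)$.*

**Proof.** Write $w=w(t_0,t_1)$. Since $P_k=q_k(\xi_k,t)$, Lemma 2 gives, for $t\le t'\le t_1$,
$$|\xi_k(t')-\xi_k(t)|\le\frac{Z}{\epsilon(t_1)}\big(|P_k(t')-P_k(t)|+w(t,t')\big).$$
This proves absolute continuity.

Call a nonempty proper set $S$ *leading* at time $t$ if every price in $S$ is strictly above every price outside $S$. For a leading set, all terms in (5) are nonnegative. Let $F(t)$ be the sum of $-\dot P_S(t)$ over the sets leading at $t$.

*Step 1: bounding $\int F$.* Suppose $S$ leads at $t$, and choose $s$ strictly between the two groups of prices. For every $t'\ge t$,
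$$P_S(t')-q_S(s,t')\le E_s(t')\le P_S(t)-q_S(s,t)+Nw(t,t').$$
Therefore, whatever the order of the prices after time $t$,
$$P_S(t')\le P_S(t)+2Nw(t,t').\tag{6}$$

Take disjoint intervals $[x_1,y_1],\dots,[x_m,y_m]$ in $(t_0,t_1)$, listed in increasing order, on which $S$ leads. The integral of $-\dot P_S$ over them equals
$$P_S(x_1)-P_S(y_m)+\sum_{n<m}\big(P_S(x_{n+1})-P_S(y_n)\big).$$
The sum is at most $2Nw$ by (6). The first difference is at most $V(t_0)+4Nw$ by Lemma 3, because $|P_S(t)-\check P_S(t_0)|\le\frac12\|P(t)-\check P(t_0)\|$. The times at which $S$ leads form an open set, which such families exhaust. Summing over $S$ yields
$$\int_{t_0}^{t_1}F\,dt\le2^N\big(V(t_0)+6Nw\big).\tag{7}$$

*Step 2: bounding $J$ by $F$.* Any two agents with different prices are separated by a leading set. Hence $\mu\sum_{k<l}a_{kl}|\xi_k-\xi_l|\le F$.

At a.e. $t$, the functions $P$, $\xi$ and $w(0,\cdot)$ are differentiable, the last with derivative $v$. By Lemma 1(a), we may also assume that equal prices have equal derivatives. Take difference quotients in $P_k=q_k(\xi_k,t)$ and pass to a subsequence. By Lemma 2(a,b),
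$$\dot P_k=m_k\dot\xi_k+z_k,\qquad m_k\ge\epsilon/Z,\quad|z_k|\le v.$$

Partition the agents into classes $H$ of equal price. Within a class, the numbers $m_k\dot\xi_k$ have a common sign, so $\sum_{k\in H}m_k|\dot\xi_k|\le|\dot P_H|+|H|v$. Each class is the difference of two consecutive sets in the chain formed by $\emptyset$, the leading sets and $\mathcal V$. Thus $\sum_H|\dot P_H|\le2F$, and
$$\epsilon\|\dot\xi\|\le Z(2F+Nv),\qquad\|\dot P\|\le2F+2Nv.$$
Consequently $J\le(2+2Z+1/\mu)F+(3+Z)Nv$. Since $3+Z\le\Gamma$, the claim follows from (7). □

### 4.2. Convergence Analysis

#### 4.2.1. Contraction over Rounds

**Theorem 1.** *Under Assumptions 1–4, let $M=\lceil2\Gamma N(2+1/\omega)\rceil$. If $[t_0,t_1]$ is a union of $M$ consecutive rounds, then*
$$V(t_1)\le\tfrac12V(t_0)+10N\,w(t_0,t_1).$$

**Proof.** Consider one round $[\tau,\tau']$, and let $\Delta=\int_\tau^{\tau'}J\,dt$. We claim that
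$$V(\tau)\le N(2+1/\omega)\Delta.\tag{8}$$
Put $\delta=V(\tau)/(2N)-\Delta$. If $\delta\le0$, then (8) holds, so assume $\delta>0$.

The vector $P(\tau)-\check P(\tau)$ has an entry $i$ that is at least $V(\tau)/(2N)$, and an entry $j$ that is at most $-V(\tau)/(2N)$. Let $\lambda=\check\lambda(\tau)$. During the round, each $P_k-q_k(\lambda,\cdot)$ changes by at most $\int(\|\dot P\|+v)\le\Delta$. By Lemma 2(a),
$$\xi_i(t)\ge\lambda+\omega\delta,\qquad\xi_j(t)\le\lambda-\omega\delta\qquad(\tau\le t\le\tau').$$

For a.e. $s$, the prices take the value $s$ only finitely often in the round, by Lemma 1(b). For such $s$ with $|s-\lambda|<\omega\delta$, the set $S_s(t)=\{k:\xi_k(t)>s\}$ is a moving $(i,j)$-cut. Hence
$$1\le\int_\tau^{\tau'}a(S_s(t),t)\,dt+\sum_k\ \sum_{t:\,\xi_k(t)=s}\epsilon(t).$$
Integrating over $s$ and applying Lemma 1(b) gives
$$2\omega\delta\le\int_\tau^{\tau'}\Big(\sum_{k<l}a_{kl}|\xi_k-\xi_l|+\epsilon\|\dot\xi\|\Big)dt\le\Delta,$$
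which is (8).

Let $w=w(t_0,t_1)$. By Lemma 4, one of the $M$ rounds has $\Delta\le\Gamma(V(t_0)+7Nw)/M$. At its left endpoint, (8) gives $V(\tau)\le\frac12(V(t_0)+7Nw)$. Finally, $V(t_1)\le V(\tau)+6Nw$ by Lemma 3. □

#### 4.2.2. Transport through Saturated Agents

All lower bounds use one family of *test instances*. Fix $i\ne j$, and call the agents in $\mathcal R=\mathcal V\setminus\{i,j\}$ *relays*. Take $0<b\le\zeta/3$, $B\ge b$, and a Lipschitz signal $r$ with $|r(t)|\le B$. Let $d=0$ and
$$\begin{aligned}&C_i=\frac{b}{2B}(p-r(t))^2,\quad C_j=\frac{b}{2B}(p+r(t))^2,&&\text{with limits }[-2B,2B],\\&C_k=\tfrac12p^2-2bp\quad(k\in\mathcal R),&&\text{with limits }[-B,0].\end{aligned}$$

Here $\omega=b/B$, $L=1$, $\nu=|\dot r|$, and Slater's condition holds. The optimum is $P_i^*=r=-P_j^*$ and $P_k^*=0$ on $\mathcal R$, with $\lambda^*=0$. The relay multipliers equal $2b$, so they can be made as small a fraction of $\zeta$ as desired.

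For a relay and $-2b\le s\le b$,
$$q_k(s,t)=(2b+s)\theta(t),\qquad\text{where }\theta=\frac{\epsilon}{\zeta+\epsilon}\text{ and }3b\theta\le\epsilon.\tag{9}$$

**Lemma 5.** *In a test instance, suppose $|\xi_i|,|\xi_j|\le s$ on $[t_0,t_1]$, where $0<s\le b$. For every moving $(i,j)$-cut $S(t)$ with jump times $\tau_n$,*
$$P_i(t_0)-P_i(t_1)\le\Phi(2s)\int_{t_0}^{t_1}a(S(t),t)\,dt+\frac{2sN}{\zeta}\sum_n\epsilon(\tau_n)+N\epsilon(t_0)+\sum_{k\in\mathcal R}P_k(t_0)^-.$$

**Proof.** For $k\in\mathcal R$, let $x_k=P_k-(2b-s)\theta$. By (9), $x_k<0$ means $\xi_k<-s$, and $x_k>2s\theta$ means $\xi_k>s$. Also $\dot x_k\ge\dot P_k$, because $\theta$ is nonincreasing. Define
$$Y=P_i+\sum_{k\in S(t)\cap\mathcal R}\min\{x_k^+,2s\theta\}-\sum_{k\in\mathcal R}x_k^-$$
and
$$U=\{k\in S(t):|\xi_k|\le s\}\cup\{k:\xi_k<-s\}.$$
Since $\min\{x^+,2s\theta\}=x+x^--(x-2s\theta)^+$, Lemma 1(a) gives $\dot Y\ge\dot P_U+2sN\dot\theta$ a.e. between jumps.

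Let $k\in U$ and $l\notin U$. If $\xi_k<-s$ or $\xi_l>s$, then $\xi_k<\xi_l$ and $u_{kl}<0$. Otherwise both prices lie in $[-s,s]$, so $k\in S(t)$, $l\notin S(t)$ and $u_{kl}\le\Phi(2s)$. By (5),
$$\dot Y\ge-\Phi(2s)\,a(S(t),t)+2sN\dot\theta.$$

At a jump, $Y$ falls by at most $2sN\theta\le2sN\epsilon/\zeta$. At the endpoints,
$$Y(t_1)\le P_i(t_1)+2sN\theta(t_1),\qquad Y(t_0)\ge P_i(t_0)-\sum_{k\in\mathcal R}P_k(t_0)^--N(2b-s)\theta(t_0).$$
Combining these bounds and using $(2b+s)\theta\le\epsilon$ proves the lemma. □

In the static test instance $r\equiv0$, we have $P^*=0$. Lemmas 2(c) and 3 then give
$$\|P(t')\|\le\|P(t)\|+8N\epsilon(t)\qquad(t'\ge t).\tag{10}$$
Moreover, since the entries of $P$ sum to zero,
$$|\xi_i|,|\xi_j|\le\frac{b}{2B}\|P\|\le b\qquad\text{whenever }\|P\|\le2B.\tag{11}$$

#### 4.2.3. The Exact Criterion

**Theorem 2.** *Fix any switching graph and any schedule, and let Assumption 4 hold.*

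*(a) Suppose $K_{ij}=\infty$ for all $i\ne j$. Then $V(t)\to0$ for every solution of every instance with finite total drift. If the schedule vanishes, then $P(t)-P^*(t)\to0$.*

*(b) Suppose $K_{ij}<\infty$ for some pair, and let $0<\delta<1$. Then there are a static quadratic instance and a feasible $P(0)\ne P^*$ such that every solution satisfies*
$$\|P(t)-P^*\|\ge(1-\delta)\|P(0)-P^*\|\qquad\text{for all }t\ge0.$$

**Proof.** (a) By (1), $K_{ij}(t_0,t)\to\infty$ as $t\to\infty$, for every $t_0$ and every pair. So there are times $t_n\uparrow\infty$ such that each $[t_n,t_{n+1}]$ consists of $M$ rounds. Since $v$ is integrable, $w(t_n,t_{n+1})\to0$. Theorem 1 gives $V(t_n)\to0$, and Lemma 3 gives $V(t)\to0$. The last assertion follows from Lemma 2(c).

(b) Use the static test instance with $B\ge\max\{b,8N\epsilon_0\}$. Start from $P_i(0)=B/2=-P_j(0)$, with all relays at zero. By (10) and (11), Lemma 5 applies on every $[0,t]$ with $s=b$. Taking the infimum over cuts gives
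$$P_i(t)\ge B/2-D,\qquad D=\max\{\Phi(2b),N\}K_{ij}+N\epsilon_0.$$
Thus $\|P(t)\|\ge B-2D$, while $\|P(0)\|=B$. Since $D$ does not depend on $B$, it suffices to take $B\ge2D/\delta$. □

We say that a vanishing schedule *succeeds* on a graph if $P(t)-P^*(t)\to0$ for all solutions of all instances with finite total drift. By Theorem 2, this happens exactly when all $K_{ij}$ are infinite.

**Remark 1.** The criterion involves none of $\mu$, $\Phi$ and $\zeta$. The FXT law therefore succeeds for exactly the same graphs and schedules as the linear law. For constant $\epsilon$, the condition $K_{ij}=\infty$ for all pairs reduces to joint connectivity, in agreement with [10,14].

**Corollary 1** (Series test). *Let the graph have dwell time $\eta$. If $i$ and $j$ meet at arbitrarily late times, then $K_{ij}=\infty$. Otherwise, choose $\tau_0$ such that they never meet on $[\tau_0,\infty)$. Let $\tau_{n+1}$ be the first $t$ for which the union of the graphs over $[\tau_n,t]$ joins $i$ to $j$, stopping if there is none. Then*
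$$K_{ij}=\infty\iff\sum_n\epsilon(\tau_n)=\infty.$$

**Proof.** Whenever $i$ and $j$ meet, every $(i,j)$-cut has $a(S,t)\ge1$. In the first case, these times have infinite measure.

In the second case, $\tau_1,\tau_2,\dots$ are distinct switching instants. On $[\tau_n,\tau_{n+1})$, let $S$ be the component of $i$ in the union graph over that interval, with $\tau_{n+1}=\infty$ if the sequence stops. No link crosses this cut, so $K_{ij}(\tau_0,t)\le\sum_n\epsilon(\tau_n)$ for all $t>\tau_0$. By (1), a finite series gives $K_{ij}<\infty$.

Conversely, let $n\ge1$. Every link appearing in $[\tau_n,\tau_{n+1}]$ is present for a time at least $\eta$ within $[\tau_n,\tau_{n+2}]$. Hence $K_{ij}(\tau_n,\tau_{n+2})\ge\min\{\eta,\epsilon(\tau_{n+2})\}$. If the series diverges, the sum of these bounds over even $n$ diverges, because $\epsilon$ is monotone. □

**Corollary 2.** *Let the schedule be vanishing.*

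*(a) If $\int_0^\infty\epsilon=\infty$, it succeeds on every UJC graph.*

*(b) If $\int_0^\infty\epsilon<\infty$, as for $\epsilon_0e^{-\alpha t}$, it succeeds on a graph with a dwell time if and only if every pair meets at arbitrarily late times.*

*(c) If $N\ge3$, it fails on some jointly connected graph with a dwell time.*

**Proof.** For (a), (1) and (2) give $K_{ij}\ge\sum_{n\ge1}\min\{\rho,\epsilon(nT)\}=\infty$. For (b), the series in Corollary 1 converges, since $\tau_n\ge(n-1)\eta$. For (c), activate the links of a path cyclically, one at a time. Choose the switching instants so sparse that $\epsilon$ is summable over them. The two ends of the path never meet, and Corollary 1 applies. □

### 4.3. Limits on the Rate

When the graph has a dwell time and $i,j$ never meet, the current component of $i$ is a moving $(i,j)$-cut. We call it the *component cut*. No link crosses it, and it jumps only at switching instants.

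#### 4.3.1. Static Case

**Theorem 3.** *Let the graph be UJC, and let Assumption 4 hold.*

*(a) If the schedule vanishes and $t\epsilon(t)$ is nondecreasing and unbounded, then every solution of every static instance satisfies*
$$\limsup_{t\to\infty}\|P(t)-P^*\|/\epsilon(t)\le42N.$$

*(b) Suppose the graph has a dwell time and some pair never meets. For every schedule, there are a static quadratic instance and an initial state for which every solution satisfies*
$$\limsup_{t\to\infty}t\,\|P(t)-P^*\|=\infty.$$

**Proof.** (a) By (2), $[t,2t]$ splits into $2M$ rounds for all large $t$. Applying Theorem 1 twice gives $V(2t)\le\frac14V(t)+10N\epsilon(t)$. Since $\epsilon(t)\le2\epsilon(2t)$, the ratio $Q=V/\epsilon$ satisfies $Q(2t)\le\frac12Q(t)+20N$. It is locally bounded, so $\limsup Q\le40N$. Lemma 2(c) adds $2N$.

(b) Use the static test instance for the pair that never meets. UJC forces $\mathcal R\ne\emptyset$. Take $B\ge\max\{1,b,10N\epsilon_0\}$, $P_i(0)=B/2$ and $P_k(0)=b\theta(0)$ on $\mathcal R$, and let the balance determine $P_j(0)$. By (10) and (11), $\|P\|\le2B$ and $|\xi_i|,|\xi_j|\le b$ at all times.

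The set $\{k:\xi_k<-b\}$ thus consists of relays, and its net inflow is nonnegative. Hence $\sum_{k\in\mathcal R}(b\theta-P_k)^+$ is nonincreasing. It starts at zero, so
$$P_k(t)\ge b\theta(t)>0\qquad(k\in\mathcal R).\tag{12}$$
This proves (b) if $t\epsilon(t)$ is unbounded.

Assume now that $t\epsilon(t)$ is bounded. Below, $D_1,D_2,\dots$ are positive constants independent of $B$, $n$ and the solution.

*Step 1: times at which the relays hold little.* Because $\Gamma$ does not depend on $\omega$, Lemma 4 gives $\int_0^\infty\|\dot P\|\le D_1B$. Fix $n_0\ge0$ with $2^{n_0}\ge T$. For each $n\ge n_0$, some window $[t_n,t_n+T]\subset[2^n,2^{n+1}]$ satisfies
$$\int_{t_n}^{t_n+T}\|\dot P\|\,dt\le\delta_n:=D_2B2^{-n}.$$

Suppose $x=\max_{k\in\mathcal R}P_k(t_n)-\epsilon(t_n)$ is positive. List $\epsilon(t_n)$ and the relay values above it in increasing order. Two consecutive entries differ by some $y\ge x/N$. Let $S$ be the set of relays above this gap.

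If $y>\delta_n$, then throughout the window every $k\in S$ has $P_k\ge\epsilon+y-\delta_n$, and $P_k-P_l\ge y-\delta_n$ for all $l\in\mathcal R\setminus S$. The first inequality gives $\xi_k=P_k-2b+\zeta\ge b+y-\delta_n$. The second gives $\xi_k-\xi_l\ge y-\delta_n$, since the relays share a price function of slope at least one. So every price in $S$ exceeds every price outside $S$ by at least $y-\delta_n$. By (5) and UJC, $\delta_n\ge\mu\rho(y-\delta_n)$.

In all cases $x\le N\delta_n(1+1/(\mu\rho))$. It follows that
$$P_{\mathcal R}(t_n)\le D_3B2^{-n}.\tag{13}$$

*Step 2: slow decay.* Let $p_n=P_i(t_n)$, and suppose $p_n\ge0$. By (12), $\|P(t_n)\|=2p_n+2P_{\mathcal R}(t_n)$. By (10), (11) and (13), Lemma 5 applies on $[t_n,t_{n+1}]$ with
$$s=\min\{b,\ bp_n/B+D_42^{-n}\}.$$
On this interval the component cut has at most $3\cdot2^n/\eta+1$ jumps, at each of which $\epsilon=O(2^{-n})$. Therefore
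$$p_{n+1}\ge(1-D_5/B)\,p_n-D_52^{-n}.$$
For $B\ge4D_5$, this yields
$$2^{n+1}p_{n+1}-4D_5\ge\tfrac32\,(2^np_n-4D_5).$$

Lemma 5 on $[0,t_{n_0}]$ with $s=b$ gives $p_{n_0}\ge B/2-D_6$. Choose $B$ so large that this exceeds $4D_5$. By induction, all $p_n$ are positive and $2^np_n\to\infty$. Since $t_n\|P(t_n)\|\ge2^np_n$, the proof is complete. □

#### 4.3.2. Persistently Time-Varying Case

**Theorem 4.** *Let the graph be UJC, and let Assumption 4 hold.*

*(a) Let $0<\bar\nu\le\min\{1,\rho^2\}$. With the constant schedule $\epsilon=\sqrt{\bar\nu}$, every solution of every instance with $\nu\le\bar\nu$ satisfies*
$$\limsup_{t\to\infty}\|P(t)-P^*(t)\|\le(52MT+2)N\sqrt{\bar\nu},$$
*where $M$ is evaluated at $\epsilon_0=1$.*

*(b) Suppose the graph has dwell time $\eta$ and some pair never meets. For $0<b\le\zeta/3$ and $\bar\nu>0$, there is a quadratic instance with $\omega=L=1$ and $\nu\le\bar\nu$ such that, for every schedule and every solution,*
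$$\limsup_{t\to\infty}\|P(t)-P^*(t)\|\ge\min\left\{\frac{b^2}{4N\zeta},\ \sqrt{\frac{b\eta\bar\nu}{8N}}\right\}.$$

**Proof.** (a) By (2), every interval of length $2T/\epsilon$ is a round. A block of $M$ such rounds has $w\le\bar w:=2MT\sqrt{\bar\nu}$. Theorem 1 gives $\limsup V\le20N\bar w$ along block endpoints, and Lemma 3 gives $\limsup V\le26N\bar w$ overall. Lemma 2(c) adds $2N\sqrt{\bar\nu}$.

(b) Use the test instance with $B=b$, where $r$ is a triangular wave between $-b$ and $b$ with slopes $\pm\bar\nu$. Suppose
$$\limsup\|P-P^*\|<\delta\le b^2/(4N\zeta).$$
Then $\delta\le b/(12N)$. At all late times, $|\xi_i|,|\xi_j|\le\delta$ and $\sum_{k\in\mathcal R}|P_k|\le\delta$.

At arbitrarily late times, some relay has price at least $-b$. Otherwise we would eventually have $\dot P_{\mathcal R}\ge\mu(b-\delta)a(\mathcal R,t)$, and $P_{\mathcal R}$ would be unbounded. At such a time, (9) gives $b\theta\le\delta$. Hence $\epsilon\le2\zeta\delta/b$ from then on.

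Apply Lemma 5, with $s=\delta$ and the component cut, to a later descent of $r$. The descent lasts $2b/\bar\nu$, so
$$2b-2\delta\le\frac{4N\delta^2}{b}\left(\frac{2b}{\eta\bar\nu}+1\right)+\frac{2N\zeta\delta}{b}+\delta.$$
The bounds on $\delta$ give $3\delta+4N\delta^2/b+2N\zeta\delta/b\le b$. Thus $b\le8N\delta^2/(\eta\bar\nu)$. Letting $\delta$ decrease to the limit superior proves the claim. □

**Remark 2.** Both losses come from pairs that do not meet. Suppose every pair meets for a total time at least $\rho$ in each window of length $T$. Then every interval of length $T\lceil1/\rho\rceil$ is a round, whatever the schedule. With the exponential schedule, Theorem 1 then gives exponential convergence on static instances and tracking error $O(\bar\nu)$.

**Remark 3.** The lower bounds concern the exchange laws (4) under Assumption 4. They do not apply to algorithms with auxiliary price or mismatch estimates, which can converge geometrically on time-varying graphs [18]. Sharpness refers to the dependence on $t$ and $\bar\nu$. The constant $M$ is exponential in $N$ and is not claimed to be optimal.

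## 5. Illustrative examples

Both examples have three agents, and the links $\{1,2\}$ and $\{2,3\}$ are active alternately. All figures below are proved bounds.

### 5.1. Periodic Switching

Let the links alternate every second. Use the static test instance with $(i,j)=(1,3)$, $b=1$, $B=100$ and $\zeta=20$. Start from $P(0)=(50,0,-50)$ MW. The optimum is $P^*=0$. For $\epsilon(t)=e^{-t}$, Lemma 5 with the component cut gives
$$P_1(t)\ge50-0.3\sum_{n\ge1}e^{-n}-3>46.8\ \text{MW}\qquad\text{for all }t.$$
The FXT algorithm thus retains more than 93% of its initial error forever, for every $\gamma_1$ and $\beta$. This does not contradict [7], whose graphs are always connected.

On the same graph, the schedule $(1+t)^{-p}$ with $p>0$ succeeds exactly when $p\le1$. The schedule $\ln(e+t)/(e+t)$ gives error $O(\ln t/t)$ on every static instance.

### 5.2. Switching without a Dwell Time

Let the links alternate at $t_n=\kappa^{-1}\ln n$, and let $\epsilon(t)=e^{-\alpha t}$, where $\alpha,\kappa>0$. Taking the component of agent 1 as the cut gives $K_{13}\le\sum_nn^{-\alpha/\kappa}$. On $[t_n,t_{n+2}]$, each link is active for a time at least $1/(\kappa(n+2))$. So for every pair,
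$$K_{ij}(t_n,t_{n+2})\ge\min\left\{\frac1{\kappa(n+2)},\ (n+2)^{-\alpha/\kappa}\right\}.$$
By Theorem 2, the exponential schedule succeeds exactly when $\kappa\ge\alpha$. In this family, the switching frequency must grow at least as fast as the smoothing width shrinks.

## 6. Conclusion

For smooth strongly convex costs and undirected graphs, this paper characterized when marginal-cost exchange with a vanishing smoothed exact penalty solves every RMP with finite total drift. The condition is that the moving-cut capacity of every pair of agents is infinite. Under a dwell time, the exponential schedule of [7] keeps its asymptotic exactness precisely when every pair meets at arbitrarily late times. On UJC graphs with a dwell time and a pair that never meets, the threshold rate is $1/t$ and the optimal tracking error has order $\sqrt{\bar\nu}$.

The sharp dependence on $N$, and the case of costs that are not strongly convex, remain open.
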